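\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\T}{\mathbb{T}}
\newcommand{\knl}{\mathfrak{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\vt}{\vartheta}
\newcommand{\wk}{\mathrm{w}}

\title{\bf Time-Uniform Approximation of the RKHS Embedding Method over Closed Orbits and Diophantine Tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reproducing kernel Hilbert space (RKHS) embedding method estimates the unknown nonlinearity of an ordinary differential equation by an infinite dimensional learning law, which is implemented with finitely many kernel centers. For an orbit on a compact manifold, the known bound on the distance between the ideal and the implemented estimator is of order $h^{s-\mu}$ in $W^{\mu,2}$, with a constant that grows exponentially in time. Here $h$ is the fill distance and $s$ is the smoothness of the RKHS. This paper removes the dependence on time, without changing the learning law or its gains, when the manifold is a closed orbit or a torus carrying a Diophantine quasi-periodic motion, the RKHS is $W^{s,2}$, and the centers are quasi-uniform. There is an explicit loss $\kappa$, independent of $s$, such that for $s>\kappa$ the error is $\mathcal{O}(h^{s-\kappa-\mu})$ uniformly in $t\ge0$. It is $\mathcal{O}(h^{2(s-\kappa)-\mu})$ if the unknown function and the initial guess lie in the range of the kernel integral operator. For closed orbits $\kappa=1$, and an example with a known input shows that this value is optimal in the first bound. For arbitrary orbits and sufficiently dense centers, the exponential factor is reduced to $1+\sqrt t$.
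\end{abstract}

\section{Introduction}
Adaptive estimators are designed to run indefinitely, and their estimates become accurate only after a long transient. An approximation theory for them should therefore hold on unbounded time intervals. The RKHS embedding method \cite{bobade} is a case in point. It generates an estimate $\hat f(t)$ of an unknown function $f$ in an infinite dimensional space, whereas an implementation generates an estimate $\hat f_n(t)$ in the span of $n$ kernel functions.

Guo, Paruchuri and Kurdila \cite[Theorem 2 and Corollary 2]{gpk} compared the two when the orbit lies in a compact $k$-dimensional manifold $\Omega$ and the RKHS embeds in $W^{s,2}(\Omega)$. For $k/2\le\mu\le\lceil s\rceil-1$ their bound has the form
\begin{equation}\label{eq:old}
\|\hat f(t)-\hat f_n(t)\|_{W^{\mu,2}(\Omega)}\le C\sqrt{1+t}\;e^{bt}\,h^{s-\mu},
\end{equation}
where $h$ is the fill distance of the centers. It is informative only up to times of order $\log(1/h)$.

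The long-time results that we know of are of a different kind. Convergence of $\hat f(t)$ is obtained in \cite{partial} under persistence of excitation (PE). In \cite{suff} an ultimate bound is derived for a fixed, persistently excited set of centers and a learning law with a dead zone. Modified learning laws also lead to bounds on tracking or prediction errors in terms of the power function \cite{klbw} or the number of random features \cite{boffi}. Regression in continuous time is treated in \cite{powell}. To our knowledge, no rate in $h$ that is uniform in time has been published for the difference in Eq.~\ref{eq:old}. There are two obstacles. The excitation Gramian over a finite window has finite trace, so no PE constant can be uniform in $n$. Also, the truncation acts as a persistent disturbance, and such disturbances can make an unmodified gradient law drift \cite{ioannou}.

In this paper we first show that, under the hypotheses of \cite{gpk}, the factor $\sqrt{1+t}\,e^{bt}$ can be replaced by $1+\sqrt t$ (Theorem~\ref{th:general}). The main result, Theorem~\ref{th:main}, concerns periodic and Diophantine quasi-periodic orbits, an RKHS equal to $W^{s,2}(\Omega)$, and quasi-uniform centers. For any fixed gains and $s>\kappa$ it gives
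\[
\sup_{t\ge0}\|\hat f(t)-\hat f_n(t)\|_{W^{\mu,2}(\Omega)}\le Ch^{s-\kappa-\mu},\qquad 0\le\mu\le s .
\]
For closed orbits $\kappa=1$, and Proposition~\ref{pr:sharp} shows that this loss is unavoidable for the class of plants considered. For tori $\kappa$ depends only on $k$ and the Diophantine exponent, and we do not claim that its value is optimal. If $f$ and $\hat f(0)$ lie in the range of the kernel integral operator, the exponent rises to $2(s-\kappa)-\mu$. For $s>2\kappa$ this exceeds even the finite-time exponent in Eq.~\ref{eq:old}.

The proof replaces PE by algebraic decay in a weak norm, with explicit dependence on $h$. Several tools are borrowed. Rates for periodic dissipative systems are derived from the monodromy operator in \cite{ps}, and rates for powers of a contraction from its numerical range in \cite{bs,cl}. On tori we use the autonomous reformulation of Howland \cite{howland} and a resolvent argument of Wei \cite{wei}. The range condition comes from Schaback's doubling of interpolation rates \cite{schaback}.

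\subsection{Notations}
The norms of $W^{\mu,2}(\Omega)$ and $C(\Omega)$ are written $\|\cdot\|_\mu$ and $\|\cdot\|_\infty$, and $\T^k=\mathbb{R}^k/2\pi\mathbb{Z}^k$. The operator $S_N$ truncates a Fourier series to the frequencies $|l|\le N$. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Positive constants $c,C$ may depend on the manifold, the kernel, the exponents, the quantities $A,B,Q,\gamma$ below and, when it is in force, on $c_q,\iota,\omega,c_\omega$ in Assumption~\ref{as:main}. They do not otherwise depend on the centers, on $f$, on initial values or on time. Throughout, $h$ is assumed to be smaller than such a constant. Spaces are complexified where needed.

\section{Problem Setup}
\subsection{Reproducing Kernel Hilbert Spaces and Sobolev Spaces}
Let $\Omega\subset\Rd$ be a smooth, compact, connected $k$-dimensional submanifold without boundary. Let $H$ be the RKHS of the restriction to $\Omega$ of a continuous positive definite kernel $\knl$, and put $\knl_p=\knl(\cdot,p)$. We always assume that $H\hookrightarrow W^{s,2}(\Omega)$ with $s>k/2$. Centers $\xi_1,\dots,\xi_n\in\Omega$ have the fill distance $h=\sup_{p\in\Omega}\min_i\mathrm{dist}(p,\xi_i)$ and define the space $H_n=\mathrm{span}\{\knl_{\xi_i}\}$. The orthogonal projection $\Pi:H\to H_n$ is interpolation at the centers.

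A function that vanishes at the centers satisfies $\|v\|_0\lesssim h^s\|v\|_s$ \cite{fw}. The standard inequalities $\|v\|_\mu\lesssim\|v\|_0^{1-\mu/s}\|v\|_s^{\mu/s}$ and $\|v\|_\infty\lesssim\|v\|_0^{1-k/(2s)}\|v\|_s^{k/(2s)}$ then give, for $v\in H$ and $0\le\mu\le s$,
\begin{equation}\label{eq:zeros}
\|(I-\Pi)v\|_\mu\lesssim h^{s-\mu}\|v\|_H,\qquad
\|(I-\Pi)v\|_\infty\lesssim\varepsilon\|v\|_H,\qquad \varepsilon:=h^{s-k/2}.
\end{equation}
In particular $\|(I-\Pi)\knl_p\|_H\lesssim\varepsilon$.

The kernel integral operator $\mathcal{T}w=\int_\Omega\knl_p\,w(p)\,dp$, $w\in L^2(\Omega)$, satisfies $(\mathcal{T}w,v)_H=\int_\Omega wv$. The choice $v=(I-\Pi)\mathcal{T}w$ yields, as in \cite{schaback},
\begin{equation}\label{eq:double}
\|(I-\Pi)\mathcal{T}w\|_H\lesssim h^s\|w\|_0 .
\end{equation}

\subsection{RKHS Embedded Estimator}
The plant is
\begin{equation}\label{eq:plant}
\dot x=Ax+Bf(x)+u(t),\qquad x(t)\in\Omega\ \text{ for }t\ge0 .
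\end{equation}
Here $A$ is Hurwitz, $0\ne B\in\Rd$, and $f\in H$ is unknown. The continuous signal $u$ is known. In \cite{gpk} it is zero in the theory and equals $(A_0-A)x(t)$, with $A_0$ known, in the example. Fix $\gamma>0$ and a symmetric positive definite $Q$, and let $A^TP+PA=-Q$. The two estimators are
\begin{align*}
\dot{\hat x}&=A\hat x+B\hat f(t)(x(t))+u, & \dot{\hat f}&=\gamma B^TP(x-\hat x)\,\knl_{x(t)},\\
\dot{\hat x}_n&=A\hat x_n+B\hat f_n(t)(x(t))+u, & \dot{\hat f}_n&=\gamma B^TP(x-\hat x_n)\,\Pi\knl_{x(t)},
\end{align*}
with $\hat x_n(0)=\hat x(0)$, $\hat f(0)=\hat f_0\in H$ and $\hat f_n(0)=\Pi\hat f_0$. These are the estimators of \cite{gpk}, restricted to $\Omega$. We write
\[
\tilde x=x-\hat x,\quad \tilde f=f-\hat f,\quad \bar x=\hat x-\hat x_n,\quad \bar f=\hat f-\hat f_n,\quad
\Delta=|\tilde x(0)|+\|f\|_H+\|\hat f_0\|_H .
\]

All errors are governed by one linear system. For $z=(e,\phi)$ in $Z=\Rd\times H_n$ put
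\[
y=B^TPe,\qquad \|z\|^2=e^*Pe+\gamma^{-1}\|\phi\|_H^2,\qquad
\cA(p)z=\big(Ae+B\phi(p),\,-\gamma y\,\Pi\knl_p\big).
\]
In the corresponding inner product,
\begin{equation}\label{eq:form}
\langle\cA(p)z,z'\rangle=e'^*PAe+\phi(p)\overline{y'}-y\,\overline{\phi'(p)} .
\end{equation}
Hence the real solutions of
\begin{equation}\label{eq:sys}
\dot z=\cA(x(t))z+(B,0)\,r(t)
\end{equation}
satisfy $\frac{d}{dt}\|z\|^2=-e^TQe+2ry$. By Young's inequality,
\begin{equation}\label{eq:energy}
\|z(t_2)\|^2+c\int_{t_1}^{t_2}|e|^2\,dt\le\|z(t_1)\|^2+C\int_{t_1}^{t_2}|r|^2\,dt .
\end{equation}
The propagator $U(t,\tau)$ of Eq.~\ref{eq:sys} with $r=0$ is thus a contraction. The pair $(\tilde x,\tilde f)$ solves the same unforced system with $H$ in place of $H_n$. Its norm is therefore nonincreasing, and
\begin{equation}\label{eq:apriori}
\sup_{t\ge0}\|\hat f(t)\|_H+\|\tilde x\|_{L^2(0,\infty)}\lesssim\Delta .
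\end{equation}

Let $\rho=(I-\Pi)\hat f=(I-\Pi)\bar f$. Subtracting the two estimators shows that $\bar z=(\bar x,\Pi\bar f)$ solves Eq.~\ref{eq:sys} with
\begin{equation}\label{eq:split}
\bar z(0)=0,\qquad r(t)=\rho(t)(x(t)),\qquad\text{where}\quad \dot\rho=\gamma B^TP\tilde x\,(I-\Pi)\knl_{x(t)} .
\end{equation}
We also use a weak norm on $Z$ and its dual,
\[
|z|_\wk=|e|+\|\phi\|_0,\qquad |g|_*=\sup\{|\langle z,g\rangle|:z\in Z,\ |z|_\wk\le1\}.
\]
They satisfy $|z|_\wk\lesssim\|z\|\lesssim|z|_*$.

\subsection{Closed Orbits and Tori}
The time-uniform results require the following hypotheses.

\begin{assum}\label{as:main}
(a) $H=W^{s,2}(\Omega)$ with equivalent norms.
(b) Distinct centers are at distance at least $c_qh$, with $c_q>0$ fixed.
(c) There is a smooth diffeomorphism $\iota:\T^k\to\Omega$ such that $x(t)=\iota(\vt_0+\omega t)$. If $k=1$, then $\omega\neq0$. If $k\ge2$, there are $c_\omega>0$ and $\nu\ge k-1$ such that $|\omega\cdot m|\ge c_\omega|m|^{-\nu}$ for all nonzero $m\in\mathbb{Z}^k$.
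\end{assum}

Part (a) holds for restricted Mat\'ern kernels \cite{fw}, and (b) can be arranged by thinning the samples. Under this assumption we identify $\Omega$ with $\T^k$ and extend $x(t)$ to all real $t$.

We need a Bernstein inequality. Such inequalities are known (see \cite{sunling} and its references), and a short proof is included for completeness.

\begin{lemma}\label{lm:bern}
Under Assumption~\ref{as:main}, every $v\in H_n$ satisfies $\|v\|_\mu\lesssim h^{-\mu}\|v\|_0$ for $0\le\mu\le s$, and $\|\partial^\beta v\|_\infty\lesssim h^{-|\beta|-k/2}\|v\|_0$ for $|\beta|<s-k/2$.
\end{lemma}
\begin{proof}
Let $q\asymp h$ be a lower bound for the distances between centers in $\T^k$. Take a smooth $\psi$ supported in $\{|\vt|<1/2\}$ with $\psi(0)=1$. Since the supports are disjoint, the map $(a_i)\mapsto\sum_ia_i\psi((\cdot-\xi_i)/q)$ from $\ell^2$ to $W^{j,2}$ has norm $\lesssim q^{k/2-j}$ for integers $j\ge0$. By interpolation the same holds for $j=s$. As $v$ has the least $H$-norm among the interpolants of its values,
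\[
\|v\|_s^2\lesssim q^{k-2s}\sum_i|v(\xi_i)|^2 .
\]
For $0<\delta\le q$, the rescaled Sobolev embedding on disjoint balls of diameter $\delta$ gives $\delta^k\sum_i|v(\xi_i)|^2\lesssim\|v\|_0^2+\delta^{2s}\|v\|_s^2$. Thus
\[
\|v\|_s^2\lesssim q^{-2s}(q/\delta)^k\|v\|_0^2+(\delta/q)^{2s-k}\|v\|_s^2 .
\]
A small fixed ratio $\delta/q$ proves the case $\mu=s$, and interpolation gives the other $\mu$. Finally, the Cauchy--Schwarz inequality applied to the Fourier series gives $\|\partial^\beta v\|_\infty\lesssim h^{-|\beta|-k/2}(\|v\|_0+h^s\|v\|_s)$.
\end{proof}

\section{Main Results}
\subsection{Error Estimates for Arbitrary Orbits}
The orthogonal splitting in Eq.~\ref{eq:split} makes Gronwall's inequality unnecessary. Assumption~\ref{as:main} is not used in this subsection.

\begin{thm}\label{th:general}
For every orbit in $\Omega$, all $t\ge0$ and $0\le\mu\le s$,
\[
|\bar x(t)|+\|\bar f(t)\|_\mu\lesssim\big(h^{s-\mu}+\varepsilon\sqrt t\,\big)R(t),\qquad
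R(t):=\min\big\{\Delta,\ \|(I-\Pi)\hat f_0\|_H+\Delta\varepsilon\sqrt t\,\big\}.
\]
If $\mu\ge k/2$, the right side is at most $(1+\sqrt t)h^{s-\mu}\Delta$. If moreover $\hat f_0=0$, it is at most $(\sqrt t+t)h^{2s-\mu-k/2}\Delta$.
\end{thm}
\begin{proof}
Eq.~\ref{eq:apriori} gives $\|\rho(t)\|_H\lesssim\Delta$. Together with Eq.~\ref{eq:split} it also gives $\|\rho(t)-\rho(0)\|_H\lesssim\varepsilon\int_0^t|\tilde x|\lesssim\Delta\varepsilon\sqrt t$. So $\|\rho(t)\|_H\lesssim R(t)$. By Eq.~\ref{eq:zeros}, $\|\rho(t)\|_\mu\lesssim h^{s-\mu}R(t)$ and $|r(t)|\lesssim\varepsilon R(t)$. Since $R$ is nondecreasing, Eq.~\ref{eq:energy} yields $\|\bar z(t)\|\lesssim\varepsilon\sqrt t\,R(t)$. The claim follows from $\bar f=\Pi\bar f+\rho$.
\end{proof}

To remove the remaining growth in $t$, we must quantify how fast Eq.~\ref{eq:sys} forgets past disturbances.

\subsection{Decay over a Closed Orbit}
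We use the theorem of Crouzeix and Palencia \cite{cp}: if $M$ is a bounded operator on a complex Hilbert space and $p$ is a polynomial, then $\|p(M)\|\le(1+\sqrt2)\sup_{\|z\|=1}|p(\langle Mz,z\rangle)|$.

\begin{lemma}\label{lm:per}
Let Assumption~\ref{as:main} hold with $k=1$. Then for all $\tau$, all $t\ge1$ and $z\in Z$,
\[
|U(\tau+t,\tau)z|_\wk\lesssim t^{-s/(2s+2)}\exp(-ct\,h^{2s+2})\,\|z\| .
\]
The same bound holds with $H_n$ replaced by $H$ and $h=0$.
\end{lemma}
\begin{proof}
After rescaling time and choosing the orientation, $\omega=1$. Let $M$ be the propagator over any one period. We shift the coordinates so that this period is $[0,2\pi]$ and $x(t)=t$. No constant depends on the shift.

Fix $z=(e_0,\phi_0)$ with $\|z\|=1$, and let $(e(t),\phi(t))$ be the unforced solution starting at $z$. Functions of $t\in(0,2\pi)$ are regarded as elements of $L^2(\T)$, and a dot is the derivative in the open interval. Put
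\[
D=\|e\|_0,\qquad \varrho=\|z-Mz\|,\qquad J=|y(2\pi)-y(0)|,\qquad b_0=B^TPB>0 .
\]

\emph{Step 1: observability.} By Eq.~\ref{eq:form}, $1-\|Mz\|^2\asymp D^2$. In particular $D\lesssim1$ and $D^2\lesssim\varrho$. The learning law gives $\|\phi(t)-\phi_0\|_H\lesssim D$, and hence
\begin{equation}\label{eq:p1}
\|\dot e-B\phi_0\|_0+\|\dot y-b_0\phi_0\|_0\lesssim D,\qquad
\max_t|e(t)|^2\lesssim D^2+D\|\dot e\|_0\lesssim D^2+D\|\phi_0\|_0 .
\end{equation}
Thus $|z|_\wk\lesssim D+\|\phi_0\|_0$. The $l$-th Fourier coefficient of $\dot y$ differs from $il$ times that of $y$ by a number of modulus $J/2\pi$. Also $\|\phi_0-S_N\phi_0\|_0\lesssim N^{-s}$. Therefore, for $N\ge1$,
\begin{equation}\label{eq:p2}
|z|_\wk\lesssim\|(S_Ny)'\|_0+N^{1/2}J+D+N^{-s}.
\end{equation}
Insert $\|(S_Ny)'\|_0\lesssim ND$ and $J\lesssim D+(D\|\phi_0\|_0)^{1/2}$, and absorb $\|\phi_0\|_0$ by Young's inequality. This gives
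\begin{equation}\label{eq:p3}
|z|_\wk\lesssim ND+N^{-s}\qquad(N\ge1).
\end{equation}
Optimizing in $N$, we get $\|\phi_0\|_0\lesssim D^{s/(s+1)}$. If $h>0$, Lemma~\ref{lm:bern} gives $h^s\lesssim|z|_\wk$. Eq.~\ref{eq:p3} with $N$ a large multiple of $1/h$ then shows $D\gtrsim h^{s+1}$. Consequently
\begin{equation}\label{eq:p4}
\|M\|\le\exp(-ch^{2s+2}).
\end{equation}

\emph{Step 2: the numerical range.} Integration of the learning law gives
\begin{equation}\label{eq:p5}
\gamma^{-1}(\phi_0-\phi(2\pi),v)_H=\int_0^{2\pi}y\,\overline v\,dt\qquad(v\in H_n).
\end{equation}
Let $\zeta=\langle Mz,z\rangle$ and $a=(2s+1)/(2s+2)$. By Eq.~\ref{eq:p5} with $v=\phi_0$ and by Eq.~\ref{eq:p1},
\[
|1-\zeta|=|\langle z-Mz,z\rangle|\lesssim D^2+D\|\phi_0\|_0\lesssim D^{2a}.
\]
On the other hand $1-|\zeta|\ge1-\|Mz\|\gtrsim D^2$. So $|\zeta^m(1-\zeta)|\lesssim e^{-cmD^2}D^{2a}\lesssim m^{-a}$ on the numerical range, and
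\begin{equation}\label{eq:p6}
\|(I-M)M^m\|\lesssim m^{-a}\qquad(m\ge1).
\end{equation}

\emph{Step 3: the weak norm in terms of $\varrho$.} For $v\in H$, apply Eq.~\ref{eq:p5} to $\Pi v$ and Eq.~\ref{eq:zeros} to $(I-\Pi)v$. Since $H=W^{s,2}$, we obtain $\|y\|_{-s}\lesssim\varrho+h^s\|y\|_0$. Next, $J\lesssim\varrho$, and splitting the Fourier series of $y$ at a frequency $L\ge1$ gives
\[
\|y\|_0\lesssim L^s\|y\|_{-s}+L^{-1}\|\dot y\|_0+\varrho .
\]
Take for $L$ a small multiple of $1/h$ and absorb. With Eq.~\ref{eq:p1},
\[
\|y\|_{-s}\lesssim\varrho+h^{s+1}(\|\phi_0\|_0+D).
\]
For $h=0$ this holds without the splitting. Now use $\|(S_Ny)'\|_0\lesssim N^{s+1}\|y\|_{-s}$ and $D\lesssim\sqrt\varrho\le N^s\varrho+N^{-s}$ in Eq.~\ref{eq:p2}. If $Nh\le c_0$ with $c_0$ small, the term $(Nh)^{s+1}\|\phi_0\|_0$ is absorbed. By homogeneity, for every $z$,
\begin{equation}\label{eq:p7}
|z|_\wk\lesssim N^{s+1}\|z-Mz\|+N^{-s}\|z\|\qquad(N\ge1,\ Nh\le c_0).
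\end{equation}

\emph{Step 4: conclusion.} Apply Eq.~\ref{eq:p7} to $M^mz$ with $N=\min\{m^{1/(2s+2)},c_0/h\}$. Since $N^{2s+1}\le m^a$, Eq.~\ref{eq:p6} gives
\[
|M^mz|_\wk\lesssim(m^{-s/(2s+2)}+h^s)\|z\| .
\]
For $t\ge4\pi$ let $m=\lfloor t/4\pi\rfloor$. Use Eq.~\ref{eq:p4} on the first $m$ periods of $[\tau,\tau+t]$, the last bound on the final $m$ periods, and contractivity in between. Write $h^s=t^{-s/(2s+2)}(th^{2s+2})^{s/(2s+2)}$ and absorb the last factor by decreasing $c$ in the exponential. For $1\le t<4\pi$ the claim follows from contractivity.
\end{proof}

\subsection{Decay over a Torus}
In this subsection Assumption~\ref{as:main} holds with $k\ge2$, so $\nu\ge1$. There is no monodromy operator, and we treat all phases at once. Let $U_\vt(t)$ be the propagator over $[0,t]$ for the orbit with initial phase $\vt$. On $\mathcal{Z}=L^2(\T^k;Z)$, with normalized measure, the formula
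\[
(\mathcal{S}(t)\Phi)(\vt+\omega t)=U_\vt(t)\Phi(\vt)
\]
defines a contraction semigroup with $\|\mathcal{S}(t)\|=\sup_\vt\|U_\vt(t)\|$. Its generator is $-\cL$, where $\cL=\omega\cdot\nabla-\cA(\vt)$ has the domain $\{\Phi\in\mathcal{Z}:\omega\cdot\nabla\Phi\in\mathcal{Z}\}$.

For $\Phi=(e,\phi)$ let $e_m\in\mathbb{C}^d$ and $\phi_m\in H_n$ be the Fourier coefficients in $\vt$. Write $\|\phi\|_{00}$ and $\|\phi\|_{0H}$ for the norms in $L^2(\T^k;L^2)$ and $L^2(\T^k;H)$, and put
\[
[\Phi]=\|e\|_0+h^\nu\|\phi\|_{00},\qquad [F]_*=\sup\{|\langle F,\Phi\rangle_{\mathcal Z}|:[\Phi]\le1\}.
\]

\begin{lemma}\label{lm:res}
For all real $\lambda$ and all $\Phi$ in the domain of $\cL$, we have $[\Phi]\lesssim[(i\lambda+\cL)\Phi]_*$. Moreover $\|\mathcal{S}(t)\|\le2\exp(-ct\,h^{2s+2\nu})$.
\end{lemma}
\begin{proof}
Let $F=(F_1,F_2)=(i\lambda+\cL)\Phi$ and $E=\|e\|_0+[F]_*$. Testing $F$ against $(F_1,0)$ and $(0,F_2)$ shows that $\|F_1\|_0+\|F_2\|_{0H}\lesssim[F]_*$. Put $\lambda_m=\lambda+\omega\cdot m$, and let $w(\vt)=\phi(\vt)(\vt)$ be the diagonal trace of $\phi$. The trace is a bounded map from $L^2(\T^k;H)$ to $L^2(\T^k)$. The equation reads
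\begin{equation}\label{eq:t1}
(i\lambda_m-A)e_m-Bw_m=(F_1)_m,\qquad i\lambda_m\phi_m=G_m,\qquad G:=F_2-\gamma y(\vt)\Pi\knl_\vt ,
\end{equation}
and $\|G\|_{0H}\lesssim E$.

Let $L=\Lambda/h$ with $\Lambda\ge1$. The constants are independent of $\Lambda$ until it is fixed. Define the resonant set
\[
\mathcal{R}=\{m\in\mathbb{Z}^k:|\lambda_m|<\tfrac12c_\omega(3L)^{-\nu}\}.
\]
By the Diophantine condition, distinct points of $\mathcal{R}$ are more than $3L$ apart. Split $\phi=\phi^{\rm r}+\phi^{\rm n}$ into the modes inside and outside $\mathcal{R}$, with traces $w^{\rm r}$ and $w^{\rm n}$. The second equation in Eq.~\ref{eq:t1} gives
\begin{equation}\label{eq:t2}
\|\phi^{\rm n}\|_{00}+\|w^{\rm n}\|_0\lesssim\|\phi^{\rm n}\|_{0H}\lesssim L^\nu E .
\end{equation}

Write $w^{\rm r}=w^{\rm lo}+w^{\rm hi}$, where $w^{\rm lo}(\vt)=\sum_{m\in\mathcal{R}}e^{im\cdot\vt}(S_L\phi_m)(\vt)$. The $l$-th Fourier coefficient of $w^{\rm hi}$ is the sum of $\widehat{\phi_m}(l-m)$ over $m\in\mathcal{R}$ with $|l-m|>L$. Over the same $m$ we have $\sum|l-m|^{-2s}\lesssim L^{-2s}$, because $\mathcal{R}$ is separated and $2s>k$. The Cauchy--Schwarz inequality and Lemma~\ref{lm:bern} therefore give
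\begin{equation}\label{eq:t3}
\|w^{\rm hi}\|_0^2+\sum_{m\in\mathcal{R}}\|\phi_m-S_L\phi_m\|_0^2\lesssim L^{-2s}\sum_{m\in\mathcal{R}}\|\phi_m\|_s^2\lesssim\Lambda^{-2s}\|\phi^{\rm r}\|_{00}^2 .
\end{equation}
The terms of $w^{\rm lo}$ have disjoint spectra, so $\|w^{\rm lo}\|_0^2=\sum_{m\in\mathcal{R}}\|S_L\phi_m\|_0^2$.

Let $\Sigma$ be the Fourier projection onto the frequencies $l$ within distance $L$ of $\mathcal{R}$. For these, $|\lambda_l|\lesssim L$. As $B\neq0$, the first equation in Eq.~\ref{eq:t1} gives $\|\Sigma w\|_0\lesssim LE$. Since $w^{\rm lo}=\Sigma(w-w^{\rm n}-w^{\rm hi})$, Eqs.~\ref{eq:t2} and \ref{eq:t3} imply
\[
\|\phi^{\rm r}\|_{00}\lesssim L^\nu E+\Lambda^{-s}\|\phi^{\rm r}\|_{00}.
\]
Fix $\Lambda$ large. Then $[\Phi]\lesssim E$. By Eq.~\ref{eq:form}, $\|e\|_0^2\lesssim\mathrm{Re}\langle F,\Phi\rangle_{\mathcal Z}\le[F]_*[\Phi]$, and the first claim follows from Young's inequality.

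Lemma~\ref{lm:bern} gives $\|\Phi\|_{\mathcal Z}\lesssim h^{-s-\nu}[\Phi]$, and by duality $[F]_*\lesssim h^{-s-\nu}\|F\|_{\mathcal Z}$. Hence $\|\Phi\|_{\mathcal Z}\le\Theta\|(i\lambda+\cL)\Phi\|_{\mathcal Z}$ with $\Theta=Ch^{-2s-2\nu}$. We now argue as in \cite{wei}. For $\Phi$ in the domain, let $W(\sigma)=\sin(\pi\sigma/t)\mathcal{S}(\sigma)\Phi$ on $[0,t]$, and $W=0$ elsewhere. Then $(\partial_\sigma+\cL)W=(\pi/t)\cos(\pi\sigma/t)\mathcal{S}(\sigma)\Phi$ on $[0,t]$. Plancherel's theorem and contractivity give
\[
\sqrt{t/2}\,\|\mathcal{S}(t)\Phi\|_{\mathcal Z}\le\|W\|_{L^2(\mathbb{R};\mathcal Z)}\le\Theta\,(\pi/t)\sqrt{t/2}\,\|\Phi\|_{\mathcal Z}.
\]
So $\|\mathcal{S}(2\pi\Theta)\|\le1/2$, which proves the second claim.
\end{proof}

The relaxation time $h^{-2s-2\nu}$ is too long for this exponential bound alone to give convergence. The point of the next lemma is that the power of $h$ in front does not depend on $s$.

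\begin{lemma}\label{lm:tor}
Let $s>5k/2+1$ and $\kappa_0=3\nu/2+k(1+k/2+\nu)$. Then for all $\vt$, all $t\ge1$ and $g\in Z$,
\[
\|U_\vt(t)g\|\lesssim h^{-\kappa_0}\sqrt{\log(1/h)}\;t^{-1/2}\exp(-ct\,h^{2s+2\nu})\,|g|_* .
\]
\end{lemma}
\begin{proof}
Let $|g|_*=1$ and regard $g$ as a constant element of $\mathcal{Z}$, so that $[g]_*\lesssim h^{-\nu}$. For real $\lambda$ put
\[
\Phi=(e,\phi)=(i\lambda+\cL)^{-1}g=\int_0^\infty e^{-i\lambda t}\mathcal{S}(t)g\,dt .
\]
By Lemma~\ref{lm:res} the integral converges and $[\Phi]\lesssim h^{-\nu}$.

\emph{Step 1: smoothness in the phase.} Let $j=2k+1<s-k/2$ and $K=h^{-1-k/2-\nu}$. The map $\vt\mapsto\cA(\vt)$ is $C^j$. For $1\le|\beta|\le j$ and $\Psi,\Psi'\in\mathcal{Z}$, Eq.~\ref{eq:form} and Lemma~\ref{lm:bern} give
\[
|\langle(\partial^\beta\cA)\Psi,\Psi'\rangle_{\mathcal Z}|\lesssim h^{-|\beta|-k/2-\nu}[\Psi][\Psi']\le K^{|\beta|}[\Psi][\Psi'] .
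\]
Translations commute with $\omega\cdot\nabla$, and $i\lambda+\cL$ has a bounded inverse. Taking difference quotients, we find inductively that for $1\le|\alpha|\le j$ the derivative $\partial^\alpha\Phi$ lies in the domain of $\cL$ and
\[
(i\lambda+\cL)\partial^\alpha\Phi=\sum_{0\ne\beta\le\alpha}\binom{\alpha}{\beta}(\partial^\beta\cA)\,\partial^{\alpha-\beta}\Phi .
\]
Lemma~\ref{lm:res} and induction yield $[\partial^\alpha\Phi]\lesssim K^{|\alpha|}h^{-\nu}$. Therefore
\begin{equation}\label{eq:t4}
\|\phi_m\|_0\lesssim h^{-2\nu}a_m,\qquad a_m:=(1+|m|/K)^{-j}.
\end{equation}

\emph{Step 2: the $H$-norm of one mode.} Take the inner product in $H$ of the second equation in Eq.~\ref{eq:t1}, where now $F=g$, with $\phi_m$. The reproducing property and $|g|_*=1$ give
\[
|\lambda_m|\,\|\phi_m\|_H^2\lesssim(1+\|y\|_0)\|\phi_m\|_0\lesssim h^{-\nu}\|\phi_m\|_0 .
\]
We combine this with Eq.~\ref{eq:t4}, Lemma~\ref{lm:bern} and $\|\phi_m\|_0\lesssim\|\phi_m\|_H$ to obtain
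\[
\|\phi_m\|_H^2\lesssim\min\Big\{h^{-2s-4\nu}a_m^2,\ \frac{h^{-3\nu}a_m}{|\lambda_m|},\ \frac{h^{-2\nu}}{\lambda_m^2}\Big\}.
\]
Use the first bound for $|\lambda_m|\le h^{2s+\nu}$, the third for $|\lambda_m|\ge1/a_m$, and the second in between. Then
\begin{equation}\label{eq:t5}
\int_{\mathbb{R}}\|\phi_m\|_H^2\,d\lambda\lesssim h^{-3\nu}a_m\big(\log(1/h)+\log(1/a_m)\big).
\end{equation}

\emph{Step 3: return to one orbit.} Let $\psi_m(t)$ be the $m$-th Fourier coefficient of the second component of $\mathcal{S}(t)g$. Its Fourier transform in time is $\phi_m$, so Eq.~\ref{eq:t5} bounds $\|\psi_m\|^2_{L^2(0,\infty;H)}$. Since $\mathcal{S}(t)g$ is $C^j$ in the phase, the second component of $U_\vt(t)g$ equals $\sum_m\psi_m(t)e^{im\cdot(\vt+\omega t)}$ for every $\vt$. Because $j/2>k$,
\[
\sum_m a_m^{1/2}\big(1+\log(1/a_m)\big)^{1/2}\lesssim K^k .
\]
The first component of $U_\vt(t)g$ has $L^2(0,\infty)$-norm $\lesssim\|g\|\lesssim1$ by Eq.~\ref{eq:energy}. The triangle inequality now gives
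\[
\Big(\int_0^\infty\|U_\vt(t)g\|^2dt\Big)^{1/2}\lesssim h^{-3\nu/2}K^k\sqrt{\log(1/h)}=h^{-\kappa_0}\sqrt{\log(1/h)} .
\]
The integrand is nonincreasing, so the same bound holds for $\sqrt{t/2}\,\|U_\vt(t/2)g\|$. It remains to apply the exponential bound of Lemma~\ref{lm:res} on $[t/2,t]$.
\end{proof}

\subsection{Time-Uniform Error Estimates of Sobolev Type}
Fix a number $\kappa$ such that
\begin{equation}\label{eq:kappa}
\kappa=1\quad\text{if }k=1,\qquad\qquad
\kappa>\Big(k+\frac32\Big)\nu+\frac{k(k+3)}2=\kappa_0+\frac k2\quad\text{if }k\ge2 .
\end{equation}
For $k\ge2$ we have $\kappa>5k/2+1$, since $\nu\ge k-1$. Put $\eta=h^s$ if $k=1$ and $\eta=\varepsilon$ if $k\ge2$, and define $\Gamma\ge1$ by $\Gamma\eta=h^{s-\kappa}$. Let $I_i=[i,i+1]$.

\begin{lemma}\label{lm:gain}
Let Assumption~\ref{as:main} hold and $s>\kappa$. If $g\in Z$ and $e$ is the first component of $U(t,0)g$, then
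\begin{equation}\label{eq:g1}
\sum_{j\ge0}2^{j/2}\|U(2^j,0)g\|+\sum_{i\ge0}\|e\|_{L^2(I_i)}\lesssim\Gamma|g|_* .
\end{equation}
The solution of Eq.~\ref{eq:sys} with $z(0)=0$ satisfies
\begin{equation}\label{eq:g2}
\sup_{t\ge0}|z(t)|_\wk\lesssim\Gamma\sup_{i\ge0}\|r\|_{L^2(I_i)} .
\end{equation}
\end{lemma}
\begin{proof}
By Eq.~\ref{eq:form}, the change of sign $(e,\phi)\mapsto(e,-\phi)$ turns $\cA(p)^*$ into an operator of the same form as $\cA(p)$, with $A$ replaced by $P^{-1}A^TP$. This matrix satisfies the same Lyapunov equation. Up to that change of sign, $\sigma\mapsto U(t,t-\sigma)^*$ is therefore the propagator of a system of the same type with frequency $-\omega$, and Lemmas~\ref{lm:per} and \ref{lm:tor} apply to it.

Moreover, a bound $|Uz|_\wk\le\delta\|z\|$ for all $z$ is equivalent to $\|U^*g\|\le\delta|g|_*$ for all $g$. Thus for every $k$,
\[
\|U(\tau+t,\tau)g\|+\|U(\tau+t,\tau)^*g\|\lesssim\delta(t)|g|_*\qquad(t\ge1),
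\]
where $\delta(t)$ is the factor in Lemma~\ref{lm:per} or Lemma~\ref{lm:tor}. For $k=1$,
\[
\sum_{j\ge0}2^{j/2}\delta(2^j)=\sum_{j\ge0}2^{j/(2s+2)}\exp(-c2^jh^{2s+2})\lesssim h^{-1}=\Gamma .
\]
For $k\ge2$ the sum is $\lesssim h^{-\kappa_0}\log^{3/2}(1/h)\lesssim\Gamma$. This bounds the first sum in Eq.~\ref{eq:g1}. By the Cauchy--Schwarz inequality and Eq.~\ref{eq:energy},
\[
\|e\|_{L^2(I_0)}\lesssim\|g\|,\qquad\sum_{2^j\le i<2^{j+1}}\|e\|_{L^2(I_i)}\lesssim2^{j/2}\|U(2^j,0)g\| ,
\]
which bounds the second.

The same estimate holds for the first component $e^\dagger(\sigma)$ of $U(t,t-\sigma)^*g$. For real $g$, Duhamel's formula gives $\langle z(t),g\rangle=\int_0^tr(t-\sigma)B^TPe^\dagger(\sigma)\,d\sigma$. We apply the Cauchy--Schwarz inequality on each $I_i$ and take the supremum over $|g|_*\le1$ to obtain Eq.~\ref{eq:g2}.
\end{proof}

We can now prove the main result.

\begin{thm}\label{th:main}
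Let Assumption~\ref{as:main} hold, let $\kappa$ be as in Eq.~\ref{eq:kappa}, and suppose that $s>\kappa$ and $0\le\mu\le s$. Then for all $f,\hat f_0\in H$,
\begin{equation}\label{eq:main1}
\sup_{t\ge0}\big(|\bar x(t)|+h^\mu\|\bar f(t)\|_\mu\big)\lesssim h^{s-\kappa}\Delta .
\end{equation}
If $f=\mathcal{T}w$ and $\hat f_0=\mathcal{T}\hat w$ with $w,\hat w\in L^2(\Omega)$, then
\begin{equation}\label{eq:main2}
\sup_{t\ge0}\big(|\bar x(t)|+h^\mu\|\bar f(t)\|_\mu\big)\lesssim h^{2(s-\kappa)}\big(|\tilde x(0)|+\|w\|_0+\|\hat w\|_0\big).
\end{equation}
\end{thm}
\begin{proof}
\emph{Step 1: the disturbance.} By Eq.~\ref{eq:zeros}, $\|((I-\Pi)v)(x(\cdot))\|_{L^2(I_i)}\lesssim\eta\|v\|_H$ for $v\in H$. For $k=1$ we use here that time parametrizes $\Omega$. Testing the equation for $\rho$ in Eq.~\ref{eq:split} against $v$, we obtain
\begin{equation}\label{eq:m1}
\|\rho(t)-\rho(i)\|_H\lesssim\eta\|\tilde x\|_{L^2(I_i)}\lesssim\eta\Delta\qquad(t\in I_i).
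\end{equation}
Write $r(t)=\rho(i)(x(t))+(\rho(t)-\rho(i))(x(t))$, and bound the second term by the uniform estimate in Eq.~\ref{eq:zeros}. This gives
\begin{equation}\label{eq:m2}
\|r\|_{L^2(I_i)}\lesssim\eta\big(\|\rho(i)\|_H+\varepsilon\Delta\big).
\end{equation}
Lemma~\ref{lm:bern} and Eq.~\ref{eq:zeros} show that $|\bar x|+h^\mu\|\bar f\|_\mu\lesssim|\bar z|_\wk+h^s\|\rho\|_H$. Hence, by Eq.~\ref{eq:g2},
\begin{equation}\label{eq:m3}
\sup_{t\ge0}\big(|\bar x|+h^\mu\|\bar f\|_\mu\big)\lesssim h^{s-\kappa}\Big(\sup_{t\ge0}\|\rho(t)\|_H+\varepsilon\Delta\Big).
\end{equation}
With Eq.~\ref{eq:apriori} this proves Eq.~\ref{eq:main1}.

\emph{Step 2: data in the range of $\mathcal T$, up to time $T$.} The error equations along the given orbit are linear, so we may assume $|\tilde x(0)|+\|w\|_0+\|\hat w\|_0=1$. Then $\Delta\lesssim1$. Put $\chi=(I-\Pi)\tilde f=(I-\Pi)f-\rho$. By Eq.~\ref{eq:double}, both $(I-\Pi)f$ and $\chi(0)$ have $H$-norm $\lesssim h^s$. In view of Eq.~\ref{eq:m3} and $\varepsilon\le h^{s-\kappa}$, it suffices to show that $\sup_t\|\chi(t)\|_H\lesssim h^{s-\kappa}$.

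Let $T$ be a power of two with $c_1/2<T\eta^2\le c_1$, where the small constant $c_1$ is chosen below. Put $Y=\max_{0\le t\le T}\|\chi(t)\|_H$. The pair $(\tilde x,\Pi\tilde f)$ solves Eq.~\ref{eq:sys} with the disturbance $\chi(t)(x(t))$ and the initial value $g=(\tilde x(0),\Pi\mathcal{T}(w-\hat w))$. The identity $(\mathcal{T}w,v)_H=\int_\Omega wv$ shows that $|g|_*\lesssim1$.

Write this solution as $U(t,0)g+z_1(t)$, and let $e_1$ be the first component of $z_1$. Since $\dot\chi=-\dot\rho$, Eqs.~\ref{eq:m1} and \ref{eq:m2} also hold for $\chi$ and its disturbance. Eq.~\ref{eq:energy} therefore gives
\begin{equation}\label{eq:m4}
\|z_1(T)\|+\|e_1\|_{L^2(0,T)}\lesssim\eta\sqrt T\,(Y+\varepsilon).
\end{equation}
Sum the first inequality in Eq.~\ref{eq:m1} over $i<T$, and use Eqs.~\ref{eq:g1} and \ref{eq:m4} for the two parts of $\tilde x$:
\[
Y\lesssim h^s+\eta\sum_{i<T}\|\tilde x\|_{L^2(I_i)}\lesssim h^s+\eta\Gamma+\eta^2T\,(Y+\varepsilon).
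\]
For small $c_1$ the term containing $Y$ on the right is absorbed, so $Y\lesssim h^{s-\kappa}$.

\emph{Step 3: later times.} By Eq.~\ref{eq:g1}, $\|U(T,0)g\|\lesssim\Gamma T^{-1/2}\lesssim\Gamma\eta$. Together with Eq.~\ref{eq:m4} and the bound on $Y$, this gives $|\tilde x(T)|+\|\tilde f(T)\|_H\lesssim h^{s-\kappa}$. The norm of $(\tilde x,\tilde f)$ is nonincreasing. Hence $\|\chi(t)\|_H\le\|\tilde f(t)\|_H\lesssim h^{s-\kappa}$ for all $t\ge T$, and Eq.~\ref{eq:main2} follows.
\end{proof}

Over a closed orbit we also obtain a bound for the total error in which time and fill distance are separated.

\begin{cor}\label{cor:total}
Let Assumption~\ref{as:main} hold with $k=1$ and $s>1$. For $t\ge1$ and $0\le\mu\le s$,
\[
\|f-\hat f(t)\|_\mu\lesssim t^{-\frac{s-\mu}{2s+2}}\Delta,\qquad
\|f-\hat f_n(t)\|_\mu\lesssim\big(t^{-\frac{s-\mu}{2s+2}}+h^{s-1-\mu}\big)\Delta .
\]
\end{cor}
\begin{proof}
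Lemma~\ref{lm:per} with $h=0$ gives the first bound for $\mu=0$, and Eq.~\ref{eq:apriori} gives it for $\mu=s$. Interpolate, and add Eq.~\ref{eq:main1} for the second bound.
\end{proof}

\section{Examples}
The system simulated in \cite{gpk} is $\dot x_1=x_2+x_1^2$, $\dot x_2=-x_1$, on one of its closed orbits and with equally spaced centers. The Mat\'ern kernels of orders $3/2$ and $5/2$ used there have the native spaces $W^{5/2,2}(\mathbb{R}^2)$ and $W^{7/2,2}(\mathbb{R}^2)$. Assumption~\ref{as:main} thus holds with $s=2$ and $s=3$, respectively. Theorem~\ref{th:main} gives $L^2$ errors $\mathcal{O}(h)$ and $\mathcal{O}(h^2)$ for all time, and Corollary~\ref{cor:total} controls the distance to the true function.

The second example shows that the exponent $s-\mu$ of Eq.~\ref{eq:old} cannot hold uniformly in time and over the unit ball of $H$.

\begin{prop}\label{pr:sharp}
Let $\Omega$ be the unit circle in $\mathbb{R}^2$ with angle $\vt$, and let $\knl$ be a radial kernel with $H=W^{s,2}(\Omega)$, $s>1$. Take the $2N$ centers $\pi j/N$, the function $f(\vt)=N^{-s}\sin N\vt$, and the initial values $\hat f_0=0$, $\hat x(0)=x(0)$. Choose $u$ so that $x(t)=(\cos t,\sin t)$ solves Eq.~\ref{eq:plant}. Then $\Delta\asymp1$, and for $0\le\mu<s$ and all large $N$,
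\[
\limsup_{t\to\infty}\|\bar f(t)\|_\mu\gtrsim h^{s-1-\mu}.
\]
\end{prop}
\begin{proof}
Here $h\asymp1/N$ and $\|f\|_s\asymp1$. The pair $(x-\hat x_n,-\hat f_n)$ solves Eq.~\ref{eq:sys} with the periodic disturbance $r(t)=f(t)$. By Eq.~\ref{eq:p4} this equation has a unique $2\pi$-periodic solution, which attracts all others. Let $(e(t),\varphi(t))$ be the resulting periodic limit of $(x-\hat x_n,f-\hat f_n)$. Let $\varphi_0\in f+H_n$ be the time average of $\varphi$, and put $D=\|e\|_0$. As in Eq.~\ref{eq:p1},
\begin{equation}\label{eq:s1}
\|\dot e-B\varphi_0\|_0+\|\dot y-b_0\varphi_0\|_0\lesssim D .
\end{equation}

The equations are invariant under a shift of both $t$ and $\vt$ by $\pi/N$, followed by a change of sign. By uniqueness, $e$ and $\varphi_0$ change sign under this shift. They therefore contain only frequencies of modulus at least $N$. Thus $ND\le\|\dot e\|_0\lesssim\|\varphi_0\|_0+D$, and for large $N$,
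\begin{equation}\label{eq:s2}
\|\varphi_0\|_\mu\gtrsim N^\mu\|\varphi_0\|_0\gtrsim N^{\mu+1}D .
\end{equation}

It remains to bound $D$ from below. On the circle $\knl$ is an even convolution kernel with Fourier coefficients $\hat\knl_l\asymp(1+|l|)^{-2s}$. Put
\[
\Xi(\vt)=\sum_{l=1,3,5,\dots}\frac{\hat\knl_{lN}}{lN}\sin(lN\vt).
\]
Then $\Xi'=(4N)^{-1}\sum_j(-1)^j\knl_{\pi j/N}\in H_n$. Since $\varphi$ is periodic, the learning law gives $\int_0^{2\pi}y\,\Xi'=0$, and so $\int_0^{2\pi}\dot y\,\Xi=0$.

The function $\mathcal{T}\Xi$ is a series in the functions $\sin(lN\vt)$, so it vanishes at the centers. This means that $\Xi$ is $L^2$-orthogonal to $H_n$. By Eq.~\ref{eq:s1},
\[
\pi N^{-s}\,\frac{\hat\knl_N}{N}=\int_0^{2\pi}f\,\Xi=\int_0^{2\pi}\varphi_0\,\Xi\lesssim D\|\Xi\|_0\lesssim D\,\frac{\hat\knl_N}{N}.
\]
Hence $D\gtrsim N^{-s}$, and Eq.~\ref{eq:s2} yields
\[
\limsup_{t\to\infty}\|f-\hat f_n(t)\|_\mu\ge\|\varphi_0\|_\mu\gtrsim N^{\mu+1-s}.
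\]
Finally, $\|f-\hat f(t)\|_\mu\to0$ by Corollary~\ref{cor:total}.
\end{proof}

\section{Conclusions}
Over closed orbits and Diophantine tori, the finite dimensional RKHS embedded estimator follows its infinite dimensional counterpart for all time, provided that the RKHS is a Sobolev space of order $s>\kappa$ and the centers are quasi-uniform. No dead zone, leakage or retuning of gains is needed. Uniformity in time costs a fixed number of powers of the fill distance, exactly one in the worst case over a closed orbit. For data in the range of the kernel integral operator, the $L^2$ rate doubles. For arbitrary orbits, the error bound grows at most like $\sqrt t$. The best value of $\kappa$ for $k\ge2$, the optimality of the doubled rate, and time-uniform bounds for more general recurrent motions remain open.

\end{document}
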